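# Revising the Weights of a Weighted Reservoir

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted online learning represents the past by a weighted reservoir, in which the importance of an example is fixed on arrival. We ask what it costs to change the weights afterwards, when the new reservoir must have exactly the distribution it would have had under the new weights. For every revision we give a closed formula for the worst-case number of discarded examples that must be recalled, together with a re-keying rule that attains it. No recall is needed precisely when no old weight rises and a majorisation inequality holds. Ageing is such a revision. As a result, an exact weighted sample without replacement of size $N$ can be maintained under any nonincreasing function of age, with only $N$ stored examples and $O(N)$ operations per arrival. Applied to tracking, this gives power-law forgetting with the memory previously needed for exponential forgetting.

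## 1 Introduction

An appearance model should favour recent frames and still remember older ones. Yao *et al.* [1] express this as a weighted risk, and train a structured SVM on a reservoir maintained by the method of Efraimidis and Spirakis [2]. Each example receives a random key determined by its weight, and the $N$ examples with the best keys are kept.

Once the keys are drawn, the relative importance of any two examples is frozen. If importance is also to depend only on age, this forces exponential weights. With the weights $1.8^t$ of [1], a frame that is fifty frames old has less than $10^{-12}$ of the weight of the current one. A power law would retain much more of the past, but it changes every relative weight at every step. Discounting frames that turn out to be unreliable raises the same issue.

The difficulty is that when a stored example loses weight, a discarded one may deserve its place. If $n$ examples lose weight, recomputing their keys can call for $n$ discarded examples, however small the loss. We show that this is largely avoidable, because keys can be passed between examples without disturbing their joint law.

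**Contribution** 1) We determine the exact worst-case number of recalls for an arbitrary revision, which may raise weights, lower weights and add examples (Theorem 1). The lower bound holds for every method. 2) We maintain the exact reservoir law under every nonincreasing function of age with no spare slot. Among bounded positive functions, no others admit this (Theorem 2). 3) We deduce that a model trained on this reservoir lies within $O(N^{-1/2})$ of the minimiser of the full age-weighted risk (Corollary 2).

### 1.1 Related work

Aggarwal [3] asked for one-pass reservoirs with general temporal bias. Efraimidis [4] proposed encoding the bias in the weights, and mentions lowering stored weights, but gives no rule that restores the sampling law afterwards. Forward decay [5] avoids revision by fixing weights on arrival. General age weights [6] can be served by an all-distances sketch [7], which holds about $N(1+\ln(t/N))$ examples after $t$ arrivals. Uniform sliding windows have specialised samplers [8]. Hentschel *et al.* [9] control inclusion probabilities under variable arrival rates, using approximation and extra storage when the decay is not exponential. Our requirement is on the whole joint law, with age counted in arrivals. We know of no earlier method that meets it for general age weights with storage independent of $t$.

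In sample coordination, the standard device is to keep each example's random number and recompute its key [10]. Cohen *et al.* [11] optimise the expected change of an independent sample. They also note that dependent rounding bounds the actual change when only inclusion probabilities must be preserved.

**Ordered exponential variables.** The closest mathematical result is due to Proschan and Sethuraman [12]; see also [13]. If one rate vector majorises another, the corresponding independent exponential variables can be coupled so that their *sorted* values are ordered. Sorting loses the identities of the examples, so it does not tell us whether a discarded example returns. Proposition 1 controls the sorted keys and each old example's own key simultaneously. We borrow the reduction to pairwise transfers from majorisation theory [14], and the comparison of two variables through their minimum and gap from the literature on [12]. The sweep in Section 3 is akin to the parameter-swapping maps of Petrov and Saenz [15].

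## 2 Revisable Weighted Reservoirs

This section defines the cost of a revision, constructs a re-keying rule and states its optimality. All proofs are in the supplementary material following the references.

**Fixed Weights** The reservoir of [1, 2] keeps the largest values of $\xi_i^{1/\lambda_i}$, with $\xi_i$ independent and uniform on $(0,1)$. Equivalently, it keeps the smallest *keys*
$$X_i=-\ln \xi_i/\lambda_i\sim \operatorname{Exp}(\lambda_i),$$
where $X_i=\infty$ if $\lambda_i=0$. Let $R_N(X)$ be the set of examples with the $N$ smallest finite keys, or all those with finite keys if there are fewer. We call it *full* if it has $N$ members, and denote its law by $\mathrm{ES}_N(\lambda)$. This is the law of $N$ successive draws without replacement, each proportional to weight. For finite $x$, write $K(x)=|\{i:X_i\le x\}|$, and $K_S(x)$ for the count within a set $S$. Primes refer to the new keys.

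### 2.1 Revisions and Recalls

A *revision* consists of a finite set $I$, a subset $A\subseteq I$ of *arrivals*, and weights $\lambda,\lambda'\in[0,\infty)^I$ before and after, with $\lambda=0$ on $A$. All other examples are *old*. A *context* is any finite set of further old examples with positive, unchanged weights.

When a reservoir $R$ is replaced by $R'$, the examples in $R'\setminus(R\cup A)$ must be *recalled*. The *cost* of a revision is the least integer $s\ge0$ with the following property. For every context and every $N$ at which both reservoirs are full, there is a coupling of $R\sim\mathrm{ES}_N(\lambda)$ and $R'\sim\mathrm{ES}_N(\lambda')$, both including the context, such that
$$|R'\setminus(R\cup A)|\le s\quad\text{almost surely}.$$
Every exact updating algorithm defines such a coupling, whatever auxiliary information it uses.

Let $U=\{i\in I\setminus A:\lambda_i'>\lambda_i\}$ be the set of *promoted* examples, and let $D=I\setminus U$. Note that $A\subseteq D$. Define
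$$\Gamma_\downarrow=\sup_{u>0}\sum_{i\in D}\frac{\min(\lambda_i,u)-\min(\lambda_i',u)}{u},\qquad
\Gamma_\uparrow=\sup_{u>0}\sum_{i\in U}\frac{\min(\lambda'_i,u)-\min(\lambda_i,u)}{u}. \tag{1}$$
Both are nonnegative, as $u\to\infty$ shows. Each sum is monotone between consecutive weights, so each supremum is zero or is attained at one of the weights.

### 2.2 Re-keying

The basic step moves weight from a heavier example to a lighter one. The heavier example's key never improves, and the sorted pair of keys never worsens.

**Lemma 1 (Transfer).** *Let $a>b\ge0$ and $0<\delta\le a-b$. A randomised rule turns independent $X\sim\operatorname{Exp}(a)$, $Y\sim\operatorname{Exp}(b)$ into independent $X'\sim\operatorname{Exp}(a-\delta)$, $Y'\sim\operatorname{Exp}(b+\delta)$ with*
$$X'\ge X,\qquad \min(X',Y')=\min(X,Y),\qquad \max(X',Y')\le\max(X,Y).$$
*For $\delta=a-b$ the rule is: if $X<Y$, exchange the keys with probability*
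$$1-e^{-(a-b)(Y-X)}. \tag{2}$$

Transfers can be scheduled so that old examples only ever give weight away. This yields the following.

**Proposition 1 (Monotone Re-keying).** *Suppose that $U=\emptyset$ and that $s\ge\Gamma_\downarrow$ is an integer. A randomised rule turns independent keys with rates $\lambda$ into independent keys with rates $\lambda'$ so that*
$$X_i'\ge X_i\ \text{ for every old } i,\qquad K'(x)\ge K(x)-s\ \text{ for every }x. \tag{3}$$

The rule needs the weights of discarded examples, but neither their data nor their keys. Given a full reservoir and its keys, the largest being $\tau$, the missing keys are independent with laws $\tau+\operatorname{Exp}(\lambda_i)$, and can be simulated.

### 2.3 Recall Bound

**Theorem 1 (Exact Cost of a Revision).** *The cost of every revision is*
$$s=\big\lceil\max(\Gamma_\downarrow,\Gamma_\uparrow)\big\rceil .$$
*One re-keying rule attains this bound for all contexts and all $N$. The lower bound holds already for contexts of unit weights. If $U=\emptyset$, the rule also satisfies*
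$$R_N(X')\subseteq R_{N+s}(X)\cup A\quad\text{for every }N, \tag{4}$$
*so $s$ spare slots hold everything that this revision recalls.*

A particular context may be cheaper than the worst one. Without arrivals, however, the formula also gives the order of the worst-context *expected* cost, up to rounding.

**Corollary 1 (Free Revisions and Expected Cost).**

*(a) A revision has cost zero if and only if no old weight rises and*
$$\sum_{i\in I}\min(\lambda_i',u)\ge\sum_{i\in I}\min(\lambda_i,u)\quad\text{for all }u>0. \tag{5}$$

*(b) If $A=\emptyset$, the supremum over contexts and $N$ of the least expected number of recalls is at least $\max(\Gamma_\downarrow,\Gamma_\uparrow)/e$.*

Condition (5) is weak supermajorisation [14]. Since re-keying restores the law of the keys, any sequence of free revisions can be followed online with $N$ slots, provided it is chosen independently of the sampler's randomness.

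## 3 Tracking with Age Weights

Let $f:\{0,1,\dots\}\to[0,\infty)$ be nonincreasing with $f(0)>0$. At time $t$, example $i\le t$ has weight $f(t-i)$. If every frame supplies $n$ examples, then $f(r)=F(\lfloor r/n\rfloor)$ gives, at the end of each frame, weight $F(k)$ to the examples that are $k$ frames old.

One step may lower every old weight. Yet the *multiset* of weights only gains the element $f(t-1)$. Hence (5) holds and the step is free.

### 3.1 Reservoir Update

The new example enters with the smallest weight $f(t-1)$. It then exchanges weights with each old example in turn, from oldest to youngest, and finishes with $f(0)$. Exchanges with discarded examples have no effect on the reservoir, so Algorithm 1 skips them.

> **Algorithm 1** Reservoir update with age weights
>
> **Require:** example $t$, and the reservoir $R$ with its keys, in order of arrival.
>
> 1. Draw $X_t\sim\operatorname{Exp}(f(t-1))$ and add $t$ to $R$ if $X_t<\infty$. If $|R|>N$, remove the member with the largest key.
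> 2. Let $\tau$ be the largest key in $R$.
> 3. **For** each $i\in R\setminus\{t\}$, oldest first, set $a=f(t-1-i)$ and $b=f(t-i)$, and do one of the following.
>    - If $t\in R$: when $X_i<X_t$, exchange the two keys with probability $1-e^{-(a-b)(X_t-X_i)}$.
>    - If $t\notin R$: with probability $1-\frac ba e^{-(a-b)(\tau-X_i)}$, replace $i$ by $t$ and give $t$ the key $X_i$.
> 4. **Return** $R$ and its keys.

**Theorem 2 (Age-Weighted Reservoir).**

*(a) Start Algorithm 1 from the empty reservoir. At every time $t$, the stored examples and keys are distributed as the holders and values of the $N$ smallest finite keys among independent $X_i\sim\operatorname{Exp}(f(t-i))$, $i\le t$. At most $N$ examples, keys and arrival times are kept between steps. A step takes $O(N)$ real operations, random draws and evaluations of $f$.*

*(b) Conversely, let $f$ be any bounded positive function. Suppose that for some $N\ge1$ there are random sets $R_t\subseteq R_{t-1}\cup\{t\}$ with $R_t\sim\mathrm{ES}_N((f(t-i))_{i\le t})$ for all $t$. Then $f$ is nonincreasing.*

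Part (a) concerns the law at each time. As with fixed weights, successive reservoirs are dependent.

### 3.2 Reservoir Risk

Fix $t$, and put $\lambda_i=f(t-i)$ and $Z=\sum_i\lambda_i$. The normalised weighted risk is
$$J(\mathbf w)=\frac CZ\sum_{i\le t}\lambda_i\,\ell(\mathbf w,\mathbf z_i)+\frac12\|\mathbf w\|^2 .$$
Proposition 1 of [1] replaces the weighted sum by an expected unweighted sum over the reservoir. That step needs inclusion probabilities proportional to weight, which this reservoir does not have in general. With weights $(1,1,1,2)$ and $N=2$, the heavy example is included with probability $0.7$ rather than $0.8$ [4].

Because Algorithm 1 preserves the keys' law, the estimator of Cohen and Kaplan [16] removes this bias. Let $\tau$ be the largest stored key and set
$$\hat\lambda_i=\frac{\lambda_i}{1-e^{-\lambda_i\tau}}\ \text{ if } i\in R\text{ and }X_i<\tau,\qquad \hat\lambda_i=0\ \text{ otherwise}.$$
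Let $\hat J$ be $J$ with $\hat\lambda_i$ in place of $\lambda_i$ and $Z$ unchanged.

**Corollary 2 (Learning Bound).** *Let $N\ge3$, let the reservoir be full, and let the data be fixed independently of the sampler. Suppose each $\ell(\cdot,\mathbf z_i)$ is convex and $L$-Lipschitz on a Hilbert space. Then $\mathbb E\hat J(\mathbf w)=J(\mathbf w)$ for every $\mathbf w$, and the minimisers $\hat{\mathbf w}$ of $\hat J$ and $\mathbf w^*$ of $J$ satisfy*
$$\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2\le\frac{C^2L^2}{N-2}.$$

The bound does not depend on $t$, $f$ or the dimension, and applies to the structured hinge loss with a bounded kernel. It does not cover feedback from a tracker that labels its own data. Theorem 2 does hold in that setting, since Algorithm 1 never reads the data.

## 4 Examples

Our results are theoretical, and we report no tracking experiments. Table 1 evaluates (1) on several revisions and compares it with keeping each $\xi_i$ and recomputing the keys [10]. The latter needs $n$ recalls when the $n$ lowered examples have keys just below the threshold, $n$ context keys lie just above it, and the remaining revised keys are large. This event has positive probability.

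**Table 1.** Worst-case number of recalls, for $0<\varepsilon<1$.

| Revision | Keeping $\xi_i$ | Optimal |
|---|---|---|
| $n$ weights fall from $1$ to $1-\varepsilon$ | $n$ | $\lceil n\varepsilon\rceil$ |
| As in row 1, and $n$ others rise from $1$ to $1+\varepsilon$ | $n$ | $\lceil n\varepsilon\rceil$ |
| As in row 1, with one arrival of weight $n\varepsilon$ | $n$ | $\lceil n\varepsilon\rceil-1$ |
| Weights $2,4,\dots,2^n$ are all halved | $n$ | $1$ |
| As in row 4, with one arrival of weight $2^n$ | $n$ | $0$ |

The cost is not governed by the total weight. Row 3 conserves it and can be expensive, while row 4 removes half of it and costs one recall.

## 5 Conclusion

The weights of a reservoir can be changed after its keys have been drawn, and the worst-case price is the rounded maximum of the two quantities in (1). The price is zero for ageing under any nonincreasing function. A weighted online learner can therefore choose its forgetting curve without enlarging its reservoir or approximating the sampling law.

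## References

1. Yao, R., Shi, Q., Shen, C., Zhang, Y., van den Hengel, A.: Robust tracking with weighted online structured learning. In: Proc. ECCV. (2012)
2. Efraimidis, P.S., Spirakis, P.G.: Weighted random sampling with a reservoir. Inf. Process. Lett. **97** (2006) 181–185
3. Aggarwal, C.C.: On biased reservoir sampling in the presence of stream evolution. In: Proc. VLDB. (2006) 607–618
4. Efraimidis, P.S.: Weighted random sampling over data streams. arXiv:1012.0256
5. Cormode, G., Shkapenyuk, V., Srivastava, D., Xu, B.: Forward decay: A practical time decay model for streaming systems. In: Proc. ICDE. (2009) 138–149
6. Cohen, E., Strauss, M.: Maintaining time-decaying stream aggregates. J. Algorithms **59** (2006)
7. Cohen, E., Kaplan, H.: Summarizing data using bottom-k sketches. In: Proc. PODC. (2007)
8. Braverman, V., Ostrovsky, R., Zaniolo, C.: Optimal sampling from sliding windows. In: Proc. PODS. (2009)
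9. Hentschel, B., Haas, P.J., Tian, Y.: Temporally-biased sampling schemes for online model management. arXiv:1906.05677
10. Brewer, K.R.W., Early, L.J., Joyce, S.F.: Selecting several samples from a single population. Austral. J. Statist. **14** (1972)
11. Cohen, E., Cormode, G., Duffield, N., Lund, C.: On the tradeoff between stability and fit. arXiv:1302.2137
12. Proschan, F., Sethuraman, J.: Stochastic comparisons of order statistics from heterogeneous populations, with applications in reliability. J. Multivariate Anal. **6** (1976)
13. Barbour, A.D., Lindvall, T., Rogers, L.C.G.: Stochastic ordering of order statistics. J. Appl. Probab. **28** (1991)
14. Marshall, A.W., Olkin, I., Arnold, B.C.: Inequalities: Theory of Majorization and Its Applications. 2nd edn. Springer (2011)
15. Petrov, L., Saenz, A.: Mapping TASEP back in time. Probab. Theory Relat. Fields **182** (2022)
16. Cohen, E., Kaplan, H.: Sketch-based estimation of subpopulation-weight. arXiv:0802.3448

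## Supplementary Material

### A Proof of Lemma 1

Put $a'=a-\delta$ and $b'=b+\delta$. If $a'=0$, then $b=0$, and we take $(X',Y')=(\infty,X)$. Assume now that $a'>0$.

Let $M=\min(X,Y)$ and $G=|X-Y|$. The minimum has law $\operatorname{Exp}(a+b)$ and is independent of $(G,\mathbf 1\{X<Y\})$. For $b>0$, the gap has sub-probability densities
$$\frac{ab}{a+b}e^{-by}\ \text{ on }\{X<Y\},\qquad \frac{ab}{a+b}e^{-ay}\ \text{ on }\{X>Y\}. \tag{6}$$
These facts determine the law of $(X,Y)$. For $b=0$ we have $X<Y$ and $G=\infty$.

Define
$$p_0(y)=\frac{a'b'}{a}e^{-b'y},\qquad p_1(y)=\frac{a'b'e^{-a'y}-ab\,e^{-ay}}{a}.$$
Here $p_0>0$. Also $p_1\ge0$, because $a'\le a$ and $a'b'-ab=\delta(a-b-\delta)\ge0$. Thus
$$H(y)=\int_y^\infty(p_0+p_1)=\frac{a'e^{-b'y}+b'e^{-a'y}-be^{-ay}}{a}$$
decreases strictly from $1$ to $0$. With $c=(a+b)/2$, the function
$$(c+x)e^{-(c-x)y}+(c-x)e^{-(c+x)y}=2e^{-cy}\big(c\cosh xy+x\sinh xy\big)$$
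is nondecreasing in $|x|$. Since $|a'-c|\le a-c$, we get $a'e^{-b'y}+b'e^{-a'y}\le ae^{-by}+be^{-ay}$, that is,
$$H(y)\le e^{-by}. \tag{7}$$

The rule is as follows. If $X>Y$, change nothing. If $X<Y$, let $V=e^{-bG}$, or a fresh uniform variable when $b=0$. Given $X<Y$, this $V$ is uniform and independent of $M$. Put $G'=H^{-1}(V)$, so that $G'\le G$ by (7). Set $(X',Y')=(M+G',M)$ with probability $p_1(G')/(p_0(G')+p_1(G'))$, and $(X',Y')=(M,M+G')$ otherwise.

The three pathwise relations hold by construction. The new gap and order remain independent of $M$. Since $\Pr(X<Y)=a/(a+b)$, the new gap has densities
$$\frac{a\,p_0(y)}{a+b}=\frac{a'b'}{a+b}e^{-b'y},\qquad \frac{ab\,e^{-ay}+a\,p_1(y)}{a+b}=\frac{a'b'}{a+b}e^{-a'y}$$
on $\{X'<Y'\}$ and $\{X'>Y'\}$ respectively. As $a'+b'=a+b$, this is (6) for the rates $(a',b')$.

Finally, if $\delta=a-b$, then $H(y)=e^{-by}$, so $G'=G$, and $p_1(y)/(p_0(y)+p_1(y))=1-e^{-(a-b)y}$. This gives (2). ∎

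### B Proof of Proposition 1

**The case $s=0$.** We maintain independent keys with current rates $\omega$, starting from $\omega=\lambda$. The invariants are $\omega_i\ge\lambda_i'$ for old examples, $\omega_j\le\lambda_j'$ for arrivals, and
$$g(u):=\sum_{k\in I}\big(\min(\lambda_k',u)-\min(\omega_k,u)\big)\ge0\quad\text{for all }u\ge0 .$$
Call an old example a *donor* if $\omega_i>\lambda_i'$, and an arrival a *recipient* if $\omega_j<\lambda_j'$. Only donors and recipients contribute to $g$.

While a donor exists, choose a donor $i$ of least current weight $a$. Its term in $g(a)$ is negative, so some recipient has a positive term, and hence current weight below $a$. Among such recipients choose $j$ of greatest current weight $b$. Apply Lemma 1 to $(X_i,X_j)$ with
$$\delta=\min(a-\lambda_i',\ \lambda_j'-b,\ a-b)>0 .$$
The first two invariants are preserved. Put $h=\min(\delta,a-b-\delta)$. The weights $\{b,a\}$ become $\{b+h,a-h\}$. So $g$ is unchanged outside $(b,a)$, and inside it falls by $\min(u-b,a-u,h)$. We must therefore show that, before the transfer,
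$$g(u)\ge\min(u-b,\ a-u,\ h)\qquad(b<u<a). \tag{8}$$

This is clear if $h=0$. Otherwise $\delta<a-b$, so one of $\lambda_i',\lambda_j'$ is a point $v\in\{b+h,a-h\}$. By the choice of $i$ and $j$, no donor or recipient has current weight in $(b,a)$. On $[b,a]$, therefore, $g$ is concave and piecewise linear with integer slopes, and its slope drops strictly at $v$.

At any $u\in(b,a)$, a left slope of at least $1$ gives $g(u)\ge g(b)+u-b\ge u-b$. A right slope of at most $-1$ gives $g(u)\ge a-u$ in the same way. One of these cases holds at $v$, so $g(v)\ge h$. If neither holds at $u$, both slopes vanish there. Then $u$ maximises $g$ on $[b,a]$, and $g(u)\ge g(v)\ge h$. This proves (8).

The set of donor–recipient pairs $(i,j)$ with $\omega_j<\omega_i$ never grows, and each transfer removes the pair it uses. So the process stops, with no donor left. Replace the key of each remaining recipient by its minimum with an independent $\operatorname{Exp}(\lambda_j'-\omega_j)$ variable. The keys are now independent with rates $\lambda'$. No step has decreased an old key or any count $K(x)$, which gives (3).

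**General $s$.** Add $s$ dummy arrivals of final weight $W=\max_i\lambda_i$. The enlarged revision satisfies (5) for $u\le W$, because $s\ge\Gamma_\downarrow$. For $u\ge W$, the right side of (5) is constant and the left side is nondecreasing. Apply the case $s=0$ and delete the dummies, which lowers each $K'(x)$ by at most $s$. ∎

### C Proof of Theorem 1

**Upper bound.** Let $s=\lceil\max(\Gamma_\downarrow,\Gamma_\uparrow)\rceil$. Re-key $D$ by Proposition 1. On $U$, apply Proposition 1 independently to the reverse revision from $\lambda'$ to $\lambda$, which has no arrivals or promotions. This gives a coupling with $X_i'\le X_i$ on $U$ and $K_U'\le K_U+s$. Re-key $U$ by the conditional law of $X'$ given $X$ in this coupling. Leave the context keys unchanged.

Count the context in $K$ and $K'$, and let $\tau,\tau'$ be the $N$-th smallest keys before and after. Then $K(\tau)=K'(\tau')=N$ almost surely. The set $P=\{i\in U:X_i'\le\tau<X_i\}$ has size
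$$|P|=K_U'(\tau)-K_U(\tau)\le s.$$
A recalled example is old and has $X_i>\tau$ and $X_i'\le\tau'$. If also $X_i'\le\tau$, it lies in $P$, since old keys outside $U$ do not decrease. This settles the case $\tau'\le\tau$. If $\tau'>\tau$, the number of recalls is at most
$$|P|+K'(\tau')-K'(\tau)=|P|+K(\tau)-K'(\tau)=K_D(\tau)-K_D'(\tau)\le s .$$

If $U=\emptyset$ and $i\in R_N(X')$ is old, then (3) gives $K(X_i)\le K(X_i')\le K'(X_i')+s\le N+s$. This is (4).

**Lower bound.** We use a comparison of exponential tails. For $\alpha\in[0,\infty)^n$, let $K^\alpha(\tau)$ count the values at most $\tau$ among independent $\operatorname{Exp}(\alpha_i)$ variables.

**Lemma 2.** *Let $\alpha,\beta\in[0,\infty)^n$ and let $s\ge0$ be an integer. If $K^\alpha(\tau)$ is stochastically at most $K^\beta(\tau)+s$ for all $\tau>0$, then*
$$\sum_i\min(\alpha_i,u)\le\sum_i\min(\beta_i,u)+su\quad\text{for all }u>0 .$$

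*Proof.* Let $S_j(\alpha)$ be the sum of the $j$ smallest entries of $\alpha$. The event $K^\alpha(\tau)\le n-j$ says that some $j$ variables all exceed $\tau$. Its probability lies between $e^{-\tau S_j(\alpha)}$ and $2^ne^{-\tau S_j(\alpha)}$. For $0\le j\le n-s$, the hypothesis gives
$$e^{-\tau S_{j+s}(\beta)}\le\Pr\big(K^\beta(\tau)+s\le n-j\big)\le\Pr\big(K^\alpha(\tau)\le n-j\big)\le2^ne^{-\tau S_j(\alpha)}.$$
Letting $\tau\to\infty$ yields $S_{j+s}(\beta)\ge S_j(\alpha)$. Now let $k=|\{i:\beta_i\le u\}|$, so that
$$\sum_i\min(\beta_i,u)+su=S_k(\beta)+(n-k+s)u.$$
If $k<s$, this is at least $nu$. If $k\ge s$, it is at least $S_{k-s}(\alpha)+(n-k+s)u$. Both are at least $\sum_i\min(\alpha_i,u)$. ∎

Suppose the cost is at most $s$. Fix $\tau>0$, take a context of $m$ unit weights, and set $N=\lceil m(1-e^{-\tau})\rceil$. Both reservoirs are full. For large $m$, the $N$-th smallest key overall lies between the context order statistics of ranks $N-|I|$ and $N$. Both converge in probability to $\tau$ as $m\to\infty$. Hence
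$$R\cap I\Rightarrow\{i\in I:X_i\le\tau\},\qquad R'\cap I\Rightarrow\{i\in I:X_i'\le\tau\} \tag{9}$$
in distribution. These limits involve only the two marginal laws.

In a coupling with at most $s$ recalls, $A\subseteq D$ implies $|R'\setminus D|\le|R\setminus D|+s$. As $|R|=|R'|$, this gives $|R\cap D|\le|R'\cap D|+s$. Also $|R'\cap U|\le|R\cap U|+s$. By (9), for every $\tau$, the count $K_D(\tau)$ is stochastically at most $K_D'(\tau)+s$, and $K_U'(\tau)$ is stochastically at most $K_U(\tau)+s$. Lemma 2 gives $\Gamma_\downarrow\le s$ and $\Gamma_\uparrow\le s$. ∎

### D Proof of Corollary 1

For (a), $\Gamma_\uparrow=0$ exactly when $U=\emptyset$. In that case $\Gamma_\downarrow=0$ is (5).

For (b), every coupling has $\mathbb E|R'\setminus R|=\mathbb E|R\setminus R'|\ge\mathbb E|R\cap D|-\mathbb E|R'\cap D|$. In the contexts of (9) with $\tau=1/u$, the right side tends to
$$\sum_{i\in D}\int_{\lambda_i'}^{\lambda_i}\frac{e^{-v/u}}{u}\,dv\ \ge\ \frac1e\sum_{i\in D}\frac{\min(\lambda_i,u)-\min(\lambda_i',u)}{u}.$$
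Here we used $\lambda_i'\le\lambda_i$ on $D$, which holds because $A=\emptyset$. Taking the supremum over $u$ gives $\Gamma_\downarrow/e$. The same argument on $U$ gives $\Gamma_\uparrow/e$. ∎

### E Proof of Theorem 2

**(a)** We use induction on $t$. Consider first an ideal step that holds all keys, with $X_i\sim\operatorname{Exp}(f(t-1-i))$ independent for $i<t$. Draw $X_t\sim\operatorname{Exp}(f(t-1))$, and visit $i=1,\dots,t-1$ in order. When $i$ is visited, its rate is $a=f(t-1-i)$ and the rate of $X_t$ is $b=f(t-i)\le a$. Apply (2), or do nothing if $a=b$. By Lemma 1, all keys stay independent and these two rates are exchanged. After the sweep, every $i\le t$ has rate $f(t-i)$.

Call the $N$ smallest finite keys, with their holders, the *state*. Line 1 of Algorithm 1 computes the state after $X_t$ is drawn. The sweep only permutes keys, so $\tau$ is constant during it. We compute the conditional law of the state after the visit to $i$, given the state before it.

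- If $i\notin R$, the state does not change. Either $t\in R$, so that $X_i>X_t$ and no exchange occurs, or both keys lie outside the state.
- If $i,t\in R$, rule (2) uses only stored keys.
- If $i\in R$ and $t\notin R$, then $a>0$. For $b>0$ the reservoir is full, and given the state, $X_t-\tau\sim\operatorname{Exp}(b)$. The exchange probability is then
$$1-\mathbb E\big[e^{-(a-b)(X_t-X_i)}\mid\text{state}\big]=1-\frac ba\,e^{-(a-b)(\tau-X_i)} .$$
For $b=0$ we have $X_t=\infty$, and the probability is $1$, in agreement with this formula. An exchange removes $i$ and stores $t$ with the key $X_i$.

These are the transitions of line 3. Each maps the law of the ideal state before a visit to its law after that visit. Their composition therefore produces the required law. Only stored examples are visited, which gives the time and storage bounds.

**(b)** Let $\pi_t(r)$ be the inclusion probability of the example of age $r$ at time $t$. The nesting gives $\pi_{t+1}(r+1)\le\pi_t(r)$. Suppose that $\beta=f(r+1)>\alpha=f(r)$, and let $t\ge r+N+2$.

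Generate the reservoir by successive draws. The probability of a sequence is the product, over its draws, of the drawn weight divided by the weight remaining before the draw. Let $P_r$, $P_{r+1}$ and $P_{\rm both}$ be the probabilities of drawing, among these two ages, only $r$, only $r+1$, and both.

In a sequence counted by $P_r$, replace $r$ by $r+1$. This injection multiplies one numerator by $\beta/\alpha$ and increases no denominator. So $P_{r+1}\ge(\beta/\alpha)P_r$.

Let $\gamma=\min\{f(r+2),\dots,f(r+N+1)\}$. In a sequence counted by $P_{\rm both}$, replace $r+1$ by the first of these $N$ ages that is absent. Every original denominator is at least $\gamma$ and grows by at most $\beta$. The probability is thus multiplied by at least $(\gamma/\beta)(1+\beta/\gamma)^{-N}$. The map is at most $N$-to-one, so $P_{\rm both}\le BP_r$ for a constant $B$ independent of $t$.

It follows that $\pi_t(r+1)\ge(1+c)\pi_t(r)$, where $c=(\beta/\alpha-1)/(1+B)>0$. Hence $\pi_{t+1}(r)\le\pi_t(r)/(1+c)$, and $\pi_t(r)$ decays exponentially in $t$. But the first draw alone gives $\pi_t(r)\ge\alpha/(t\sup f)$, a contradiction. ∎

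### F Proof of Corollary 2

By Theorem 2 we may regard the stored keys as the $N$ smallest of independent exponential keys. For such keys, Cohen and Kaplan [16, Section 4 and Lemma 4.2] show that $\mathbb E\hat\lambda_i=\lambda_i$ and that $\hat\lambda_i,\hat\lambda_j$ are uncorrelated for $i\ne j$. This gives unbiasedness.

We recall the standard variance bound. For $\lambda_i>0$, let $\tau_i$ be the $(N-1)$-th smallest key among the other examples. Then $\hat\lambda_i=\lambda_i\mathbf 1\{X_i<\tau_i\}/(1-e^{-\lambda_i\tau_i})$. Viewing each key as the first point of a Poisson process shows that $\tau_i$ is stochastically at least a Gamma variable with shape $N-1$ and rate $Z$. Therefore
$$\operatorname{Var}\hat\lambda_i=\mathbb E\frac{\lambda_i^2}{e^{\lambda_i\tau_i}-1}\le\lambda_i\,\mathbb E\frac1{\tau_i}\le\frac{\lambda_iZ}{N-2}.$$

Optimality of $\mathbf w^*$ gives deterministic subgradients $\mathbf g_i\in\partial\ell(\mathbf w^*,\mathbf z_i)$ with $\|\mathbf g_i\|\le L$ and $\mathbf w^*+\frac CZ\sum_i\lambda_i\mathbf g_i=0$. So $\mathbf v=\frac CZ\sum_i(\hat\lambda_i-\lambda_i)\mathbf g_i$ is a subgradient of $\hat J$ at $\mathbf w^*$. Since $\hat J$ is $1$-strongly convex, $\|\hat{\mathbf w}-\mathbf w^*\|\le\|\mathbf v\|$. Finally,
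$$\mathbb E\|\mathbf v\|^2=\frac{C^2}{Z^2}\sum_i\|\mathbf g_i\|^2\operatorname{Var}\hat\lambda_i\le\frac{C^2L^2}{N-2}. \qquad ∎$$
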